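\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\partial_{\mathrm{r}}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\dist}{dist}

\title{The causal type along sub-Lorentzian longest arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study left-invariant sub-Lorentzian problems given by a cone and a continuous antinorm. For every cone of dimension at least three we determine which sets can be the set of time-like instants of a longest arc. Up to null sets, these are exactly the measurable sets with nowhere dense boundary, unless the antinorm is linear on a subcone adjacent to the boundary. In that exceptional case all measurable sets occur. All sets with nowhere dense boundary are realized on a single Carnot group. On this group the control of a longest arc can even be prescribed on any closed nowhere dense set, as an arbitrary measurable function with values in a plane section of the cone. For two-dimensional cones, outside the exceptional case, the set of time-like instants is closed up to a null set.
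\end{abstract}

\section{Introduction}

In recent years many sub-Lorentzian problems have been investigated by methods of geometric control theory. A recurring issue is whether a longest arc has a definite causal type. In Lorentzian geometry a longest arc is either time-like or light-like. M.~Graf and E.~Ling~\cite{GL} proved this for Lipschitz metrics, and E.~Minguzzi and S.~Suhr~\cite{MS} for a class of Lorentz-Finsler spaces. The same alternative holds on the Heisenberg group, by the work of Yu.\,L.~Sachkov and E.\,F.~Sachkova~\cite{SS}. A.\,V.~Podobryaev~\cite{P} considered left-invariant structures given by an arbitrary cone and antinorm. He showed that the causal type of a normal extremal trajectory is constant if the dual function of the antinorm is an antinorm too; see also~\cite[Theorem~6]{LLP}.

Abnormal trajectories behave differently. Time-like abnormal curves can lie on the boundary of the attainable set, see M.~Grochowski~\cite{Gr}. For a flat Martinet structure Yu.\,L.~Sachkov~\cite[Remark~2, Proposition~9]{S} found longest arcs made of one time-like and one light-like piece. This example and the theorem of~\cite{P} are the closest earlier results known to us. They suggest the question: \emph{which sets can be the set of time-like instants of a longest arc?} The difficulty is that the maximum condition of Pontryagin's principle is empty when the covector annihilates the cone. In fact, for abnormal extremals every measurable set occurs (Example~\ref{ex-extremal}).

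We answer this question for all cones of dimension at least three and all continuous antinorms. Apart from the antinorms that are linear on a subcone adjacent to the boundary, which were introduced in~\cite{P}, the causal type of a longest arc is locally constant on an open dense set of times. No other restriction exists. On a free Carnot group of a fixed step, the causal type can follow any measurable pattern on any closed nowhere dense set, and it can be chosen freely on each complementary interval. Moreover, one can prescribe the control itself on the nowhere dense set, whose measure may be arbitrarily close to full. This applies in particular to the usual quadratic antinorm. The bound on the dimension of the cone is sharp.

Let us indicate the origin of some ideas. The restriction on the causal type is obtained by lowering the rank of the distribution with the help of abnormal lifts, as in H.\,J.~Sussmann's theorem~\cite{Su} that minimizers of analytic sub-Riemannian structures are analytic on an open dense set. The construction uses the mechanism of the Martinet example, where a vanishing integral of a square acts as a constraint. Gluing bumps that satisfy one algebraic differential equation goes back to L.\,A.~Rubel~\cite{Ru}, and storing a sequence in one real parameter is familiar from M.~Boshernitzan's universal formulae~\cite{Bo}. Here we need, in addition, that finitely many integrals single out the glued curve among all admissible curves.

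Section~\ref{sec-problem} contains the definitions. In Section~\ref{sec-type} we prove the restrictions on the causal type, and in Section~\ref{sec-construction} we construct longest arcs with prescribed control. The resulting classification is stated in Section~\ref{sec-examples}, together with examples.

\section{Problem statement}\label{sec-problem}

Let $G$ be a real Lie group with Lie algebra $\g$. Let $\Cone\subset\g$ be a closed convex cone containing no lines. Put $V=\sspan\Cone$ and assume that $\dim\Cone=\dim V\geqslant2$. We write $\ri\Cone$ and $\rb\Cone$ for the interior and the boundary of $\Cone$ in $V$.

\begin{definition}[see~\cite{Pr,P}]
A \emph{continuous antinorm} is a continuous, concave, positively homogeneous function $\alpha:\Cone\to\R$ that is positive on $\ri\Cone$ and zero on $\rb\Cone$.
\end{definition}

All antinorms below are continuous. We study the problem
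\begin{equation}\label{eq-problem}
\dot g=L_{g*}u,\qquad g(0)=\id,\qquad g(t_1)=g_1,\qquad \int_0^{t_1}\alpha(u(t))\,dt\to\max,
\end{equation}
with control $u\in L^\infty([0,t_1],\Cone\setminus0)$ and free time $t_1$. Solutions of the differential equation are \emph{admissible curves}, the integral is their \emph{length}, and solutions of the problem are \emph{longest arcs}. A subarc of a longest arc is longest between its own endpoints.

\begin{definition}
Vectors of $\ri\Cone$ are \emph{time-like} and nonzero vectors of $\rb\Cone$ are \emph{light-like}. The \emph{time-like set} of an admissible curve is
$$T(g)=\{t\mid u(t)\in\ri\Cone\}.$$
It is defined up to a null set. A curve has \emph{constant type} on an interval if its control is time-like almost everywhere on this interval, or light-like almost everywhere on it.
\end{definition}

\begin{remark}
Fix a linear function $\tau$ on $V$ that is positive on $\Cone\setminus0$. The set $U=\Cone\cap\{\tau=1\}$ is compact. A curve with control in $U$ is called \emph{normalized}. The change of time $t\mapsto\int_0^t\tau(u)$ normalizes any admissible curve and keeps its length. This change is Lipschitz and has positive derivative almost everywhere. Hence it is a homeomorphism preserving null sets in both directions, and it suffices to work with normalized curves.
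\end{remark}

\begin{definition}
An antinorm is \emph{degenerate} if it is affine on some segment that joins a light-like vector to a time-like one.
\end{definition}

\begin{remark}\label{rem-degenerate}
This is a reformulation of linearity on a subcone adjacent to the boundary~\cite[Definition~7]{P}. A supergradient of $\alpha$ at the midpoint of such a segment is a linear function $l$ with $\alpha\leqslant l$ on $\Cone$ and $\alpha=l$ on the segment. The covector $-l$ vanishes at a light-like vector, so it lies on the relative boundary of the negative dual cone. The dual function $\alpha^\vee(p)=-\sup_{\alpha(u)=1}\langle p,u\rangle$ equals $1$ at this covector. Therefore, \emph{if $\alpha^\vee$ is an antinorm, then $\alpha$ is nondegenerate}. In particular, the quadratic antinorm is nondegenerate. The antinorm $xy/(x+y)$ of~\cite[Example~2]{P} is nondegenerate as well, although its dual function is not an antinorm.
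\end{remark}

\section{Causal type of longest arcs}\label{sec-type}

\begin{theorem}\label{th-type}
Let $g$ be a longest arc of problem~\eqref{eq-problem} with a nondegenerate antinorm.

\emph{(1)} The open intervals on which $g$ has constant type have a dense union. Equivalently, $T(g)$ coincides up to a null set with a set whose boundary is nowhere dense.

\emph{(2)} If $\dim\Cone=2$, then $T(g)$ coincides up to a null set with a closed set.
\end{theorem}

Part (1) is proved by an induction that leaves the class of left-invariant problems. So we need a definition and two lemmas.

\begin{definition}
An \emph{analytic system of rank $k$} consists of a real analytic manifold $M$, analytic vector fields $X_1,\dots,X_k$ on $M$, and analytic maps $E_1,\dots,E_k:M\to V$ that are linearly independent at each point. Its \emph{trajectory} is a Lipschitz curve $q$ together with bounded measurable functions $v_i$ such that almost everywhere
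$$\dot q=\sum v_iX_i(q),\qquad u:=\sum v_iE_i(q)\in\Cone\setminus0.$$
Length, causal type and normalization are defined through $u$, as before.
\end{definition}

Put $W_q=\sspan\{E_1(q),\dots,E_k(q)\}$. For a vector field $Y$ let $h_Y(\lambda)=\langle\lambda,Y\rangle$ be the corresponding function on $T^*M$, and let $\vec h_Y$ be its Hamiltonian vector field.

\begin{lemma}\label{lem-pmp}
Consider a normalized longest trajectory of an analytic system. Assume that $W_{q(t_0)}$ meets $\ri\Cone$ at an interior instant $t_0$. Then on a segment around $t_0$ there are an absolutely continuous curve $\lambda(t)\in T^*_{q(t)}M$ and $\nu\in\{0,1\}$, with $(\lambda(t),\nu)\neq0$, such that the linear functions $l_t$ on $W_{q(t)}$ given by $l_t(E_i)=h_{X_i}(\lambda(t))$ have the following properties.

\emph{(a)} For all $t$ we have $l_t+\nu\alpha\leqslant0$ on $\Cone\cap W_{q(t)}$. For almost all $t$ equality holds at $u(t)$.

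\emph{(b)} If $l_t=0$ for all $t$, then $\dot\lambda=\sum v_i\vec h_{X_i}(\lambda)$.
\end{lemma}

\begin{proof}
We first pass to a problem whose control set does not depend on $q$. Fix a Euclidean norm on $V$. Let $P_q$ be the orthogonal projection onto $W_q$, and let $\rho_q:W_q\to T_qM$ be the linear map sending $E_i(q)$ to $X_i(q)$. Choose $e\in W_{q(t_0)}$ such that the ball of radius $2$ about $e$ lies in $\Cone$. For $q$ in a small coordinate neighbourhood of $q(t_0)$, the closed unit ball about $P_qe$ lies in $\Cone$. For $w\in\Cone\setminus0$ put
$$F_q(w)=P_qw+|w-P_qw|\,P_qe\in W_q.$$
Then $F_q(w)-w\in\Cone$. Hence $F_q(w)\in\Cone\setminus0$ and $\alpha(F_q(w))\geqslant\alpha(w)$. Also $F_q(w)=w$ for $w\in W_q$. It follows that a short subarc of our trajectory, with $w=u$, is optimal for the problem
$$\dot q=\rho_qF_q(w),\qquad w\in\Cone,\quad \tfrac12\leqslant\tau(w)\leqslant2,\qquad \int\alpha(w)\,dt\to\max$$
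with fixed time and fixed endpoints.

Here the control set is compact, and the dynamics is continuous and Lipschitz in $q$. Put $H(q,p,w)=\langle p,\rho_qF_q(w)\rangle+\nu\alpha(w)$. The nonsmooth maximum principle~\cite[Theorem~22.26]{Cl} gives $\nu\in\{0,1\}$ and an absolutely continuous $p$, with $(p(t),\nu)\neq0$, such that almost everywhere $u(t)$ maximizes $H(q(t),p(t),\cdot)$ and $-\dot p$ belongs to the Clarke gradient of $H$ in $q$. Let $\lambda=(q,p)$.

Since $H$ is homogeneous in $w$ and $\tau(u)=1$, the maximum is zero. Thus $H(q(t),p(t),\cdot)\leqslant0$ on $\Cone$ for almost all $t$, and by continuity for all $t$. This gives~(a).

Assume that $l_t\equiv0$. Write $P_qu(t)=\sum v_i(q,t)E_i(q)$. The part of $H$ depending on $q$ is
$$\sum v_i(q,t)\,h_{X_i}(q,p(t))+|u(t)-P_qu(t)|\,\langle p(t),\rho_qP_qe\rangle.$$
The last term is a product of two Lipschitz functions of $q$ that vanish at $q(t)$, so its Clarke gradient there is zero. The functions $h_{X_i}$ vanish at $\lambda(t)$ too. Hence $-\dot p=\sum v_i\,\partial_qh_{X_i}$, which gives~(b).
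\end{proof}

\begin{lemma}\label{lem-interval}
If $\alpha$ is nondegenerate, then every normalized longest trajectory of an analytic system has constant type on some interval.
\end{lemma}

\begin{proof}
We use induction on the rank $k$. For $k=0$ there are no trajectories.

By Nagano's theorem~\cite{Na}, through each point of $M$ passes an immersed analytic submanifold whose tangent spaces are spanned by the fields $X_i$ and their iterated brackets. By uniqueness for the Cauchy problem, a short subarc is a trajectory of the system restricted to this submanifold, and it is still longest. So we may assume that the fields and their brackets span $TM$. If $W_{q(t)}$ misses $\ri\Cone$ at all interior instants, then the trajectory is light-like. Otherwise we apply Lemma~\ref{lem-pmp} and distinguish three cases.

\emph{Case 1: $\nu=1$.} Suppose that the type is constant on no interval. Then, among the instants with equality in (a), there are $t_*$ and $t_j\to t_*$ such that $u(t_*)$ is time-like and all $u(t_j)$ are light-like. A subsequence of $u(t_j)$ converges to a light-like vector $w\in U\cap W_{q(t_*)}$. The concave function $l_{t_*}+\alpha$ is nonpositive on the segment $[w,u(t_*)]$ and vanishes at its ends. So it vanishes on the segment, and $\alpha$ is degenerate, a contradiction.

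\emph{Case 2: $\nu=0$ and $l_t\not\equiv0$.} Then $l_t\neq0$ on an interval. A nonzero linear function on $W_{q(t)}$ cannot attain its maximum over $\Cone\cap W_{q(t)}$ at a point of $\ri\Cone$. Hence the trajectory is light-like on this interval.

\emph{Case 3: $\nu=0$ and $l_t\equiv0$.} The covector $\lambda(t)\neq0$ annihilates the fields $X_i$, but not all their brackets. Take a shortest bracket of the form $[X_{i_1},[X_{i_2},\dots]]$ that is not annihilated identically. After renumbering, it equals $[X_k,Y]$ with $h_Y(\lambda(t))\equiv0$. Put $b_i=h_{[X_i,Y]}$. Differentiating by means of (b), we get $\sum v_ib_i(\lambda)=0$. On the open set $\{b_k\neq0\}\subset T^*M$ define an analytic system of rank $k-1$ by
$$X_i'=\vec h_{X_i}-\frac{b_i}{b_k}\vec h_{X_k},\qquad E_i'=E_i-\frac{b_i}{b_k}E_k,\qquad i<k.$$
A subarc of $\lambda$ is a trajectory of this system with the same $u$. Every trajectory of the new system projects to a trajectory of the old one of the same length. So this subarc is longest, and the induction hypothesis applies.
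\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-type}]
Let $g$ be normalized. Denote by $O_+$ and $O_0$ the unions of the open intervals on which it is time-like and light-like, respectively.

(1) A basis of $V$ and the corresponding left-invariant fields form an analytic system. Lemma~\ref{lem-interval}, applied to all subarcs, shows that $O_+\cup O_0$ is dense. The set $(T(g)\cup O_+)\setminus O_0$ differs from $T(g)$ by a null set, and its boundary misses $O_+\cup O_0$.

(2) Let $U$ be the segment $[X_1,X_2]$ and write $u=u_1X_1+u_2X_2$. Passing to a Lie subgroup, we may assume that $X_1,X_2$ generate $\g$. The maximum principle (see~\cite{AS,P}) gives a Lipschitz curve $h(t)\in\g^*$ and $\nu\in\{0,1\}$, with $(h(t),\nu)\neq0$, such that almost everywhere
\begin{equation}\label{eq-vertical}
\frac{d}{dt}\langle h,Y\rangle=u_1\langle h,[X_1,Y]\rangle+u_2\langle h,[X_2,Y]\rangle,\qquad Y\in\g,
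\end{equation}
and $h(t)+\nu\alpha\leqslant0$ on $\Cone$ with equality at $u(t)$.

We must show that almost all light-like instants lie in $O_0$. Suppose that, say, $B=\{t\notin O_0\mid u(t)=X_1\}$ has positive measure. After removing a null set from $B$, each neighbourhood of each point of $B$ meets $B$ in a set of positive measure. Then a continuous function vanishing almost everywhere on $B$ vanishes on $B$. Put
$$\mathfrak a=\{Y\in\g\mid\langle h(t),Y\rangle=0\ \text{for all}\ t\in B\}.$$
Since $\alpha(X_1)=0$, we have $X_1\in\mathfrak a$. A Lipschitz function has zero derivative almost everywhere on its zero set, so \eqref{eq-vertical} gives $[X_1,\mathfrak a]\subset\mathfrak a$.

Assume first that $[X_2,\mathfrak a]\subset\mathfrak a$. Then $\g=\mathfrak a+\R X_2$. The restriction $h|_{\mathfrak a}$ solves a linear homogeneous equation, so it vanishes identically. Hence for almost all $t$ the function $h(t)+\nu\alpha$ vanishes at both $X_1$ and $u(t)$, and thus on the segment between them. If $u(t)$ is time-like, then for $\nu=1$ the antinorm is degenerate, and for $\nu=0$ we get $h(t)=0$. Both are impossible. So the whole arc is light-like, contrary to the choice of $B$.

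Assume now that $\langle h(t_0),[X_2,Y]\rangle=2$ for some $Y\in\mathfrak a$ and $t_0\in B$. Choose $t'<t''$ in $B$, close to $t_0$, with a point of $B$ between them. Put $S=\int_{t'}^{t''}u_2\,dt$. Since $h(t')|_{\mathfrak a}=0$ and $[X_1,\mathfrak a]\subset\mathfrak a$, equation~\eqref{eq-vertical} and Gronwall's inequality give $\|h(t)|_{\mathfrak a}\|\leqslant L_1S$ on $[t',t'']$. Integrating~\eqref{eq-vertical}, we obtain
$$0=\langle h(t'')-h(t'),Y\rangle\geqslant S-L_2(t''-t')S.$$
The constants $L_1,L_2$ do not depend on $t',t''$. So $S=0$ when $t''-t'$ is small. Then $(t',t'')\subset O_0$, although this interval meets $B$. This contradiction completes the proof.
\end{proof}

\section{Longest arcs with prescribed control}\label{sec-construction}

By \emph{gaps} of a closed set $K\subset[0,1]$ we mean the components of $(0,1)\setminus K$.

\begin{theorem}\label{th-construction}
There is an absolute constant $s_0$ with the following property. Let $\dim\Cone\geqslant3$, let $G$ be the free Carnot group of step $s\geqslant s_0$ with first layer $V$, and let $\Pi\subset V$ be a two-dimensional subspace meeting $\ri\Cone$. Take a closed nowhere dense set $K\subset[0,1]$ and a measurable function $v:K\to U\cap\Pi$, and assign a causal type to each gap of $K$. Then there is a normalized admissible curve $g:[0,1]\to G$, $g(0)=\id$, such that

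\emph{(a)} its control equals $v$ almost everywhere on $K$;

\emph{(b)} it has the assigned type on each gap;

\emph{(c)} it is the only normalized admissible curve from $\id$ to $g(1)$.

\noindent In particular, $g$ is a longest arc for every antinorm on $\Cone$.
\end{theorem}

The plan is to fill the gaps with small bumps in a direction transversal to $\Pi$. Each bump is indexed by an integer vector that carries an instruction for the motion in $\Pi$. One real number selects the list of bumps (Lemma~\ref{lem-code}), and one differential equation recognizes bumps and reads their indices (Lemma~\ref{lem-bumps}). The instructions then fix the curve on a dense set of times. We write $\Z_+$ for the nonnegative integers.

\begin{lemma}\label{lem-code}
Any infinite sequence of distinct vectors $d_i\in\Z_+^8$ can be extended to vectors $n_i=(d_i,r_i)\in\Z_+^{12}$, where $r_i$ depends only on $d_1,\dots,d_{i-1}$, so that the following holds. There is a real polynomial $\Phi$, of degree bounded by an absolute constant, that is positive at all $n_i$ and negative at all other points of $\Z^{12}$.
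\end{lemma}

\begin{proof}
Fix an injective polynomial map $A:\Z^8\to\{3,6,9,\dots\}$. It can be composed from the injections $x\mapsto2x^2+x$ of $\Z$ into $\Z_+$, $(x,y)\mapsto(x+y)^2+x$ of $\Z_+^2$ into $\Z_+$, and $x\mapsto3x+3$. Consider the irrational number with continued fraction
$$\theta=[0;2,A(d_1),2,A(d_2),2,\dots]$$
and its convergents $p_j/q_j$. Since $q_0=1$ and $q_{2i}=A(d_i)q_{2i-1}+q_{2i-2}$, all $q_{2i}$ are congruent to $1$ modulo $3$. Put
$$r_i=\bigl(p_{2i-1},\ q_{2i-1},\ p_{2i-2},\ (q_{2i-2}-1)/3\bigr).$$
For a point $(d,p,q,\bar p,l)\in\R^{12}$ put $\bar q=3l+1$, $\xi=(\bar p-\bar q\theta)/(q\theta-p)$, and
\begin{gather*}
\Phi_0=q^2(q\theta-p)^2\Bigl(\tfrac14-\bigl(\xi-A(d)-\tfrac12\bigr)^2-\bigl(\bar q/q-\tfrac12\bigr)^2\Bigr),\\
\Phi=\Phi_0-(1+\Phi_0^2)(p\bar q-\bar pq-1)^2.
\end{gather*}
The denominators cancel, so these are polynomials. At the point $n_i$ we have $p\bar q-\bar pq=1$ and $\xi=[A(d_i);2,A(d_{i+1}),\dots]$. Both $\xi-A(d_i)$ and $\bar q/q$ lie in $(\frac13,\frac12]$. Hence $\Phi(n_i)>0$.

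Conversely, let $\Phi\geqslant0$ at an integer point. Since $\Phi_0<1+\Phi_0^2$, we have $p\bar q-\bar pq=1$ and $\Phi_0\geqslant0$. If $q=0$, then $\Phi_0=-1$. So $q\neq0$, the number $\xi$ is irrational, and
$$A(d)<\xi<A(d)+1,\qquad 0<\bar q/q<1.$$
We use the following fact~\cite[Theorem~172]{HW}: if $\theta=(p\xi+\bar p)/(q\xi+\bar q)$ with $\xi>1$ and integers satisfying $q>\bar q>0$, $p\bar q-\bar pq=\pm1$, then $\bar p/\bar q$ and $p/q$ are consecutive convergents of $\theta$, and $\xi$ is the next complete quotient. It applies after a common change of signs, if necessary. Thus $A(d)\geqslant3$ is the next partial quotient. Hence $d=d_i$ and $(p,q,\bar p,\bar q)=\pm(p_{2i-1},q_{2i-1},p_{2i-2},q_{2i-2})$ for some $i$. The congruence $\bar q\equiv1\pmod3$ excludes the minus sign.
\end{proof}

Let us define the bumps. For $c\in\R^{12}$ and $j=1,\dots,12$ put
$$a=\frac{c_2}{c_1},\qquad b=\frac{c_3}{c_1},\qquad N_j=j+c_1+\dots+c_j,\qquad \kappa_j=\frac{2\pi N_j}{b-a}.$$
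Let $\Omega$ be the set where $c_1\neq0$, $c_2\neq c_3$ and the numbers $N_j^2$ are distinct and nonzero. It is the complement of the zero set of a polynomial. For $c\in\Omega$ put
\begin{gather*}
S_c(t)=t^{12}+c_1t^{11}+\dots+c_{12},\\
P_c(t)=12+(t-a)^2(t-b)^2\bigl(t^{28}+S_c(t)^2+1\bigr),\qquad
\psi_c(t)=P_c(t)-\sum_{j=1}^{12}\cos\kappa_j(t-a).
\end{gather*}
The polynomial $P_c$ is monic of degree $32$. There is a polynomial map $\Gamma$ of its coefficients with $\Gamma(P_c)=c$. Indeed, the coefficients of $t^{31}$ and $t^{30}$ give $a+b$ and $ab$. Division by the monic polynomial $(t-a)^2(t-b)^2$ then gives $S_c^2$, whose leading coefficients give $c_1,\dots,c_{12}$ successively.

For $n\in\Omega\cap\Z^{12}$ the function $\psi_n$ is nonnegative and vanishes exactly at $a$ and $b$. Let $I_n$ be the open interval between these points. Define
$$f_n=\delta(n)\,\psi_n^{81}\ \text{ on } I_n,\qquad f_n=0\ \text{ outside } I_n,\qquad \delta(c)=\eta\,(1+|c|^2)^{-L},$$
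where $\eta>0$ will be chosen later. Then $f_n\in C^{82}(\R)$.

If $n\in\Z_+^{12}$ and its coordinates satisfy $c_2<c_3\leqslant c_1$, then $n\in\Omega$, $I_n\subset[0,1]$ and $1/(b-a)\leqslant|n|$. So the derivatives of $\psi_n^{81}$ of orders at most $82$ are bounded on $I_n$ by a fixed power of $1+|n|^2$. We fix an absolute integer $L$ such that for all these $n$
\begin{equation}\label{eq-small}
\|f_n\|_{C^{82}}\leqslant\frac{\eta}{1+|n|^2}.
\end{equation}

A \emph{differential polynomial} will mean a real polynomial in $t,f,f',\dots,f^{(81)}$. Given such a polynomial $D$, we call a function \emph{regular} on $\{D\neq0\}$ if it is a differential polynomial divided by a power of $D$.

\begin{lemma}\label{lem-bumps}
There are differential polynomials $D,Q$, both divisible by $f$, and a map $\hat c$ to $\Omega$ that is regular on $\{D\neq0\}$ together with $1/\hat c_1$, with the following properties.

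\emph{(a)} For $n\in\Omega\cap\Z^{12}$ we have $D\neq0$, $Q=0$ and $\hat c=n$ along $f_n$ on $I_n$.

\emph{(b)} Let $f\in C^{81}[0,1]$, $f(0)=f(1)=0$, and $Q=0$ along $f$. Then each component of the set of instants where $D\neq0$ is an interval $I_n$ with $n\in\Omega\cap\Z^{12}$, and $f=f_n$ on it.

\noindent All degrees involved are bounded by an absolute constant.
\end{lemma}

\begin{proof}
If $F$ is regular on $\{D\neq0\}$, then the subset where $F\neq0$ has the form $\{D_1\neq0\}$ with $D_1$ divisible by $D$, and $1/F$ is regular on it. We start with $\{f\neq0\}$ and shrink this set four times in this way.

Put $\partial=d/dt$ and let $\eps=f^{1/81}$ be the real root. By the chain rule, the ratios $\eps^{(j)}/\eps$, $j\leqslant81$, are regular on $\{f\neq0\}$. Let $\mathcal W$ be the Wronskian of the $57$ functions
\begin{equation}\label{eq-functions}
1,\ t,\ \dots,\ t^{32},\quad \eps,\ \eps',\ \dots,\ \eps^{(23)}.
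\end{equation}
Then $\mathcal W/\eps^{24}$ is regular. First we require $\mathcal W\neq0$. Consider a monic polynomial $\chi$ of degree $24$, a polynomial $B$ of degree at most $32$, and the equations
\begin{equation}\label{eq-linear}
\partial^j\bigl(\chi(\partial)\eps-B(t)\bigr)=0.
\end{equation}
In writing such equations we always treat the coefficients as constants under $\partial$. For $j=0,\dots,56$ this is a linear system for the $57$ coefficients, with determinant $\pm\mathcal W$. We use it to define $\chi$ and $B$. Dividing the system by $\eps$, we see that the coefficients of $\chi$ and $B/\eps$ are regular.

Second, we require $\chi(0)\neq0$. Then there is a unique polynomial $P$ with $\chi(\partial)P=B$. Let $\Lambda$ be its coefficient of $t^{32}$. The coefficients of $P/\eps$ are regular. Third, we require $\Lambda\neq0$ and put $\hat c=\Gamma(P/\Lambda)$. Fourth, we require $\hat c\in\Omega$. This defines $D$. The functions $\hat c$, $1/\hat c_1$, $\eps^{(j)}/\Lambda$ and $\Lambda^{81}=(\Lambda/\eps)^{81}f$ are regular on $\{D\neq0\}$.

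With $c=\hat c$, put
$$Z=\frac{\eps}{\Lambda}-P_c(t),\qquad Z_j=\prod_{l\neq j}\frac{\partial^2+\kappa_l^2}{\kappa_l^2-\kappa_j^2}\,Z.$$
Consider equation~\eqref{eq-linear} for $j=57$, divided by $\eps$, together with the equations
\begin{equation}\label{eq-shape}
\chi(z)=\prod_{j=1}^{12}(z^2+\kappa_j^2),\quad \frac P\Lambda=P_c,\quad \Lambda^{81}=\delta(c),\quad (\partial Z_j)^2+\kappa_j^2Z_j^2=\kappa_j^2.
\end{equation}
They say that finitely many regular functions vanish. Let $Q$ be the sum of the squares of these functions, multiplied by a sufficiently high power of $D$. No degree in this construction depends on $\eta$.

(a) Here $\eps=\delta(n)^{1/81}\psi_n$ is the sum of a polynomial of degree $32$ and $24$ distinct nonconstant exponentials with nonzero coefficients. By the Vandermonde determinant, the functions~\eqref{eq-functions} are linearly independent. They are annihilated by the operator $\partial^{33}\prod(\partial^2+\kappa_j^2)$ of order $57$, so $\mathcal W$ vanishes nowhere. By uniqueness, the solution of~\eqref{eq-linear} is $\chi=\prod(z^2+\kappa_j^2)$ with $P=\delta(n)^{1/81}P_n$. Hence $\hat c=n$ and $Z_j=-\cos\kappa_j(t-a)$, and all the requirements and equations hold.

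(b) Let $J$ be a component. It is an open interval, since $D=0$ at $t=0,1$. On $J$ the coefficients of $\chi$ and $B$ are $C^1$ functions of $t$, because they involve derivatives of $\eps$ of order at most $80$. Differentiate the $j$th equation~\eqref{eq-linear} and subtract the next one, for $j=0,\dots,56$. We get a homogeneous system with determinant $\pm\mathcal W$ for the derivatives of the coefficients. So $\chi$, $B$, $\Lambda$ and $c=\hat c$ are constant on $J$. By~\eqref{eq-shape}, each $Z_j$ is a harmonic oscillation with frequency $|\kappa_j|$ and amplitude $1$, and
\begin{equation}\label{eq-sum}
\frac\eps\Lambda=(t-a)^2(t-b)^2\bigl(t^{28}+S_c^2+1\bigr)+\sum_{j=1}^{12}(1+Z_j).
\end{equation}

The polynomial $\chi$ is even, so the operator $\partial^{33}\chi(\partial)$ has no term of order $56$. By Liouville's formula, $\mathcal W$ is constant on $J$. Suppose that $f\neq0$ at an endpoint of $J$. Then, by continuity, $\mathcal W$, $\chi(0)$, $\Lambda$ and $\hat c$ successively keep their constant values at this endpoint. So $D\neq0$ there, which is impossible.

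Thus the sum~\eqref{eq-sum} of nonnegative terms vanishes at both endpoints of $J$. These endpoints must be $a$ and $b$, and $Z_j(a)=Z_j(b)=-1$. Hence $Z_j=-\cos\kappa_j(t-a)$ and all $N_j$ are integers. It follows that $c\in\Z^{12}$ and $f=\Lambda^{81}\psi_c^{81}=f_c$ on $J=I_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-construction}]
We may assume that $0,1\in K$. Choose $e_0\in U\cap\Pi\cap\ri\Cone$ and a basis $e_1,e_2,\dots$ of $\ker\tau$ with $e_1\in\Pi$. For a normalized control, denote the coordinates of $\int_0^tu$ in the basis $e_0,e_1,e_2,\dots$ by $(t,x,y,z)$. Here $z$ is the vector of the remaining coordinates, if there are any. Write $v=e_0+v_1e_1$.

Choose $\eta>0$ such that $e_0+\xi e_1+\zeta e_2\in\ri\Cone$ for $|\xi|,|\zeta|\leqslant\eta$. For $|\zeta|\leqslant\eta$, this vector lies in $\Cone$ exactly when $\xi$ belongs to a segment $[\mu_{-1}(\zeta),\mu_1(\zeta)]$. The ends of the segment are continuous in $\zeta$ and give light-like vectors. For some constant $R$ we have $\eta<\sigma\mu_\sigma\leqslant R$, $\sigma=\pm1$.

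The first three coordinates of an index $c$ describe its interval. The next five describe
$$X=\frac{c_4-c_5}{c_1},\qquad\sigma=2c_6-1,\qquad\beta=c_7,\qquad\gamma=c_8.$$
These will be a target value of $x$, a direction of motion, the causal type, and a mark on one interval in each gap. Substituting $c=\hat c$, we regard them as regular functions. Let $\omega$ be an even power of $D$, so high that the products of $\omega$ with
$$\Phi(\hat c),\quad 1-\beta,\quad (1-\beta)\sigma,\quad \beta\sigma,\quad \gamma,\quad \gamma X,\quad \gamma X^2$$
are differential polynomials vanishing on $\{D=0\}$. One absolute exponent serves for all polynomials $\Phi$ of Lemma~\ref{lem-code}.

\medskip
\emph{Step 1: construction of the curve.} The function $x^0(t)=\int_{K\cap[0,t]}v_1$ has a constant value $x_J$ on each gap $J$. Divide each gap, by a two-sided sequence of rational points tending to its ends, into open intervals $I$ such that
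\begin{equation}\label{eq-whitney}
2R\,|I|\leqslant\eta\dist(I,K).
\end{equation}
In each gap call one interval \emph{central}. Enumerate the intervals of all gaps in one sequence, so that every noncentral interval comes after its neighbour on the side of the central one.

We treat the intervals in this order. For the $i$th interval $I\subset J$ put $\beta=0$ if $J$ is to be time-like and $\beta=1$ otherwise. Put $\gamma=1$ if $I$ is central and $\gamma=0$ otherwise. Choose $\sigma=\pm1$ and a rational $X$ by the rules below, and record $I,X,\sigma,\beta,\gamma$ in a vector $d_i\in\Z_+^8$. Lemma~\ref{lem-code} then gives $n_i$ from the choices already made, and $I=I_{n_i}$. On $I$ put
\begin{equation}\label{eq-motion}
y=f_{n_i}^{(81)},\qquad
\dot x=\begin{cases}\sigma\eta,&\beta=0,\\ \mu_\sigma(\dot y),&\beta=1.\end{cases}
\end{equation}
By~\eqref{eq-small}, $|\dot y|\leqslant\eta$. So $\eta\leqslant\sigma\dot x\leqslant R$. The rules, which also fix the additive constant in $x$, are as follows.

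\begin{itemize}
\item If $I$ is central, take $\sigma=1$ and a rational $X$ with $|X-x_J|\leqslant R|I|$. Fix the constant by
\begin{equation}\label{eq-mean}
\int_I\omega\,(x-X)\,dt=0,
\end{equation}
where $\omega>0$ is evaluated along $f_{n_i}$.
\item If $I$ is not central, take $X=0$ and continue $x$ continuously from the neighbour already treated. Choose $\sigma$ so that, as $t$ moves away from this neighbour, $x$ starts moving towards $x_J$. If $x$ starts at $x_J$, take either sign.
\end{itemize}

We claim that $x\to x_J$ at both ends of $J=(t_-,t_+)$. On the central interval $x$ takes the value $X$, so $|x(t)-x_J|\leqslant2R|I|\leqslant\eta(t_+-t)$ by~\eqref{eq-whitney}. The bound $|x(t)-x_J|\leqslant\eta(t_+-t)$ passes to each next interval $I$ on the right. Indeed, $|x-x_J|$ decreases there with speed at least $\eta$ until it vanishes, and afterwards it does not exceed $R|I|\leqslant\eta(t_+-t)$. The left end is treated in the same way.

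Thus $\int_J\dot x\,dt=0$ for each gap. Put $x=x^0$ on $K$. Then $x$ is the primitive of the bounded function equal to $v_1$ on $K$ and given by~\eqref{eq-motion} on the gaps.

The intervals $I_{n_i}$ are disjoint and $|n_i|\to\infty$. By~\eqref{eq-small}, the series $f=\sum f_{n_i}$ converges in $C^{82}$, and $f,\dots,f^{(82)}$ vanish outside these intervals. Put $y=f^{(81)}$ and $z=0$. The control $u=e_0+\dot xe_1+\dot ye_2$ defines a curve $g$ with properties (a) and (b). By Lemma~\ref{lem-bumps}, $Q=0$ along $f$ on all of $[0,1]$.

\medskip
\emph{Step 2: quantities determined by the endpoint.} For any normalized admissible curve from $\id$, let $f$ be the $81$-fold primitive of its coordinate $y$ with zero initial values. For $g$ this agrees with Step~1. Evaluate differential polynomials along $f$ and consider
\begin{gather}
t_1,\quad \int|z|^2dt,\quad f(t_1),\quad \int Q^2dt,\quad \int\omega\,\Phi(\hat c)\,dt,\quad \int f^2dt,\label{eq-first}\\
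\int\Bigl(\int_0^t\omega(1-\beta)(\dot x-\sigma\eta)\Bigr)^2dt,\quad \int\omega\beta\sigma\dot x\,dt,\quad \int\omega\gamma\,(x-X)^2dt.\label{eq-second}
\end{gather}
The outer integrals are over $[0,t_1]$, and $\Phi$ corresponds to the sequence $d_i$ of Step~1.

Recall~\cite{Ch} that $G$ embeds in the tensor algebra of $V$ truncated at degree $s$, where the control system reads $\dot g=gu$. The components of $g(t)$ are then the iterated integrals of $(t,x,y,z)$ of order at most $s$. A product of iterated integrals of orders $j$ and $k$ is a linear combination of iterated integrals of order $j+k$. Integration against $dt$ or $dx$ raises the order by one. Hence all quantities \eqref{eq-first}, \eqref{eq-second} are linear combinations of iterated integrals whose orders are bounded by an absolute constant $s_0$. For $s\geqslant s_0$ they depend only on the endpoint.

Let $\tilde g$ be a normalized admissible curve from $\id$ to $g(1)$, with corresponding functions $\tilde x,\tilde y,\tilde z,\tilde f$. It has the same values of \eqref{eq-first} and \eqref{eq-second} as $g$.

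\medskip
\emph{Step 3: $\tilde y=y$.} The first four quantities in~\eqref{eq-first} show that $\tilde g$ is defined on $[0,1]$, $\tilde z=0$, $\tilde f(1)=0$, and $Q=0$ along $\tilde f$. By Lemma~\ref{lem-bumps}, the set where $D\neq0$ along $\tilde f$ is a disjoint union of intervals $I_n$, $n\in\mathcal N\subset\Z^{12}$, with $\tilde f=f_n$ and $\hat c=n$ on $I_n$. Let $m_n>0$ be the integral of $\omega$ along $f_n$ over $I_n$. The fifth quantity gives an equality of absolutely convergent sums
$$\sum_{n\in\mathcal N}\Phi(n)\,m_n=\sum_i\Phi(n_i)\,m_{n_i}.$$
The polynomial $\Phi$ is positive at the points $n_i$ and negative at the other integer points. So $\mathcal N=\{n_1,n_2,\dots\}$, and $\tilde f=f$ on all $I_{n_i}$. The last quantity in~\eqref{eq-first} forces $\tilde f=0$ elsewhere. Thus $\tilde f=f$ and $\tilde y=y$. In particular, $\omega,X,\sigma,\beta,\gamma$ are the same functions of time for both curves.

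\medskip
\emph{Step 4: $\tilde x=x$.} The first quantity in~\eqref{eq-second} is zero for $g$. So $\dot{\tilde x}=\dot x$ almost everywhere on the time-like gaps. On the light-like gaps admissibility of $\tilde g$ gives $\sigma\dot{\tilde x}\leqslant\sigma\mu_\sigma(\dot y)=\sigma\dot x$, and the second quantity forces equality almost everywhere. Hence $\tilde x-x$ equals a constant $k_J$ on each gap $J$. By~\eqref{eq-mean}, the values of the third quantity for the two curves differ by
$$\sum_Jk_J^2\int_J\omega\gamma\,dt.$$
All these integrals are positive, so all $k_J$ vanish. The continuous functions $\tilde x$ and $x$ agree on the dense union of the gaps, and therefore everywhere. This proves~(c).
\end{proof}

\section{Corollaries and examples}\label{sec-examples}

The two theorems answer the question posed in the introduction.

\begin{corollary}\label{crl-main}
Let $\dim\Cone\geqslant3$, let $\alpha$ be a continuous antinorm on $\Cone$, and let $E\subset[0,1]$ be measurable.

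\emph{(1)} Let $\alpha$ be nondegenerate; for example, let $\alpha^\vee$ be an antinorm. Then $E$ is the time-like set of a longest arc on some Lie group if and only if it coincides up to a null set with a set whose boundary is nowhere dense. All such sets occur on the free Carnot group of step $s_0$ with first layer $V$.

\emph{(2)} Let $\alpha$ be degenerate. Then $E$ is the time-like set of a longest arc on the abelian group $V$.
\end{corollary}

\begin{proof}
(1) Necessity is Theorem~\ref{th-type}. Assume that $K=\partial E$ is nowhere dense. Each gap of $K$ lies in $E$ or in its complement; assign its type accordingly. Let $v$ be an interior point of the segment $U\cap\Pi$ on $K\cap E$, and an end of this segment on $K\setminus E$. Now apply Theorem~\ref{th-construction}.

(2) Take the segment and the linear function $l$ of Remark~\ref{rem-degenerate}. Let the control equal the time-like end of the segment on $E$ and the light-like end outside $E$. This curve has length $l(g(1))$. Since $\alpha\leqslant l$, no admissible curve with the same endpoints is longer.
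\end{proof}

Taking for $K$ a Cantor set of nearly full measure in Theorem~\ref{th-construction}, we get a statement of Lusin type.

\begin{corollary}
Let $G$ and $\Pi$ be as in Theorem~\ref{th-construction}. Every measurable function $[0,1]\to U\cap\Pi$ coincides, outside a set of arbitrarily small measure, with the control of a longest arc in $G$.
\end{corollary}

\begin{example}
Let $\alpha(u)=\sqrt{u_0^2-u_1^2-u_2^2}$. Take a Cantor set $K$ of nearly full measure and a measurable $E\subset K$ such that both $E$ and $K\setminus E$ have positive measure in every open interval meeting $K$. By Corollary~\ref{crl-main}, some longest arc has time-like set $E$. It has positive length, but it is light-like on an open dense set. Even the restriction of its control to $K$ has no definite type near any point.

The set $[0,1]\setminus K$ is also the time-like set of a longest arc. It is open, dense and not of full measure, so it does not coincide with a closed set up to a null set. By Theorem~\ref{th-type}(2), it cannot occur for a nondegenerate antinorm on a two-dimensional cone. Thus the condition $\dim\Cone\geqslant3$ in Theorem~\ref{th-construction} and Corollary~\ref{crl-main}(1) is sharp.
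\end{example}

The next two examples show that Theorem~\ref{th-type} fails for extremal trajectories and for smooth structures that are not left-invariant, even if the antinorm is quadratic.

\begin{example}\label{ex-extremal}
Let $\g$ have a basis $e_0,\dots,e_4$ whose only nonzero bracket is $[e_2,e_3]=e_4$. Take the standard Lorentzian cone in $\sspan\{e_0,\dots,e_3\}$ with axis $e_0$. The covector dual to $e_4$ annihilates the cone and is constant along any curve with control in $\sspan\{e_0,e_1\}$. So all such admissible curves are abnormal extremal trajectories, and their time-like sets are arbitrary measurable sets.
\end{example}

\begin{example}
Let $E\subset[0,1]$ be measurable, and let $x_E(t)$ be the measure of $[0,t]\setminus E$. Take a smooth function $\varphi(t,x)\geqslant0$ that vanishes exactly on the graph of $x_E$ over $[0,1]$. On $\R^4$ consider the distribution $dz=(\varphi(t,x)+y^2)\,dt$ with the quadratic form $dt^2-dx^2-dy^2$, time-oriented by $t$. It is bracket generating, of step three. An admissible curve from the origin to $(1,x_E(1),0,0)$ must satisfy $\varphi=y=0$. So the curve $(t,x_E(t),0,0)$ is longest, and its time-like set is $E$.
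\end{example}

\begin{remark}
The step $s_0$ given by our proof is very large, and we have not tried to reduce it. We also do not address whether every closed set occurs in Theorem~\ref{th-type}(2).
\end{remark}

\begin{thebibliography}{99}

\bibitem{GL} M.~Graf, E.~Ling. Maximizers in Lipschitz spacetimes are either timelike or null. Class. Quantum Grav. 35 (2018). arXiv:1712.06504.

\bibitem{MS} E.~Minguzzi, S.~Suhr. Some regularity results for Lorentz-Finsler spaces. Ann. Global Anal. Geom. 56 (2019). arXiv:1903.00842.

\bibitem{SS} Yu.\,L.~Sachkov, E.\,F.~Sachkova. Sub-Lorentzian distance and spheres on the Heisenberg group. arXiv:2208.04073.

\bibitem{P} A.\,V.~Podobryaev. Sub-Lorentzian extremals defined by an antinorm. arXiv:2402.04687.

\bibitem{LLP} E.\,A.~Ladeishchikov, L.\,V.~Lokutsievskiy, N.\,V.~Prilepin. Explicit formulas for extremals in sub-Lorentzian and Finsler problems on 2- and 3-dimensional Lie groups. arXiv:2507.00250.

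\bibitem{Gr} M.~Grochowski. Normal forms for sub-Lorentzian metrics supported on Engel type distributions. arXiv:1312.4201.

\bibitem{S} Yu.\,L.~Sachkov. Flat sub-Lorentzian structures on Martinet distribution. arXiv:2407.04341.

\bibitem{Su} H.\,J.~Sussmann. A regularity theorem for minimizers of real-analytic subriemannian metrics. Proc. 53rd IEEE Conference on Decision and Control (2014), 4801--4806.

\bibitem{Ru} L.\,A.~Rubel. A universal differential equation. Bull. Amer. Math. Soc. 4 (1981), 345--349.

\bibitem{Bo} M.~Boshernitzan. Universal formulae and universal differential equations. Ann. of Math. 124 (1986), 273--291.

\bibitem{Pr} V.\,Yu.~Protasov. Antinorms on cones: duality and applications. Linear Multilinear Algebra 70 (2022).

\bibitem{Cl} F.~Clarke. Functional Analysis, Calculus of Variations and Optimal Control. Springer, 2013.

\bibitem{Na} T.~Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. J. Math. Soc. Japan 18 (1966), 398--404.

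\bibitem{AS} A.\,A.~Agrachev, Yu.\,L.~Sachkov. Control Theory from the Geometric Viewpoint. Springer, 2004.

\bibitem{HW} G.\,H.~Hardy, E.\,M.~Wright. An Introduction to the Theory of Numbers. 5th ed. Oxford University Press, 1979.

\bibitem{Ch} K.-T.~Chen. Integration of paths, geometric invariants and a generalized Baker-Hausdorff formula. Ann. of Math. 65 (1957), 163--178.

\end{thebibliography}

\end{document}
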